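# Sharp Roughness Bounds and Exceptional Gradients Under Spatial Dirichlet Process Models with Stationary Gaussian Base

Claude

*Autonomous unpublished manuscript*

**Abstract** A realization of a spatial Dirichlet process (SDP) is nonstationary, so at some sites it might be smoother than its base process. We determine how much smoother it can be when the base is a continuous stationary Gaussian field on $\mathbb R^d$ with variogram $\gamma$. The mean square Hölder exponent, capped at one, is the same at all sites. If the precision is $\nu$ and $\limsup_{h\to0}\log(\gamma(h)/|h|^2)/\sqrt{\log(1/|h|)}>\sqrt{2d/\nu}$, then no site has a mean square gradient, and an example shows that the constant cannot be lowered. We then consider spectral densities comparable to that of the Matérn model of smoothness one times a regularly varying function of $\log|\omega|$, of index $\beta-1>-1$. For these bases and arbitrary weights, we find the largest local gain in smoothness up to constants, and a necessary and sufficient condition for a gradient to exist somewhere. When the extra factor is $\log^{\beta-1}|\omega|$, the condition is $\beta<1$ for the SDP and $\beta<\min\{1,(1-\alpha)/\alpha\}$ for Pitman–Yor weights with discount $\alpha$.

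## 1 Introduction

Questions about spatial data are often questions about slopes, such as how steep a pollution front is or how quickly prices fall away from a city center. Banerjee and Gelfand (2003) and Banerjee et al. (2003) developed the corresponding theory for Gaussian process models. Under stationarity, mean square smoothness is decided by the covariance near the origin, so it cannot change from one site to another.

The spatial Dirichlet process (SDP) of Gelfand et al. (2005) replaces the Gaussian law with a random discrete law $G$ on surfaces, whose realizations are nonstationary. Guindani and Gelfand (2006) argued that smoothness should then be assessed conditionally on $G$. They derived conditional mean square continuity and differentiability from the corresponding path properties of the base. For Gaussian bases, such path properties can be checked from the covariance (Da Costa et al., 2023). Iturriaga et al. (2022) give sufficient conditions for continuity of dependent Dirichlet processes on Polish spaces.

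These results pass smoothness from the base to $G$. They do not say how far the hypotheses can be relaxed if we ask for smoothness only at some sites, which may depend on $G$. Nor do they say whether an SDP can be rough in one place and smooth in another.

For a single surface, exceptional sites have a long history. Berman (1970) proved nowhere differentiability for a class of Gaussian processes with power variograms. Brownian motion nevertheless has slow points (Kahane, 1985), and so does fractional Brownian motion (Esser and Loosveldt, 2022; Khoshnevisan and Lee, 2026). Esser et al. (2026) construct Gaussian wavelet series whose Hölder exponent changes on a random set of full dimension. At the borderline of differentiability, Abbott et al. (2006) and Donaire et al. (2014) study the points where a Zygmund function has bounded difference quotients. All of this work concerns one real function. Under an SDP, infinitely many independent surfaces must behave well at the same site, and the answer depends on their weights.

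We settle two questions of this kind. First, we give a lower bound on roughness that holds at all sites and for every continuous stationary Gaussian base, and we show by example that its constant is optimal. Second, for regular bases at the borderline of differentiability, we find matching upper and lower bounds for arbitrary weights. A gradient can exist on a set of full dimension although the base has none. Whether it does is decided by an explicit functional of the weights, which changes behavior at Pitman–Yor discount $1/2$. We know of no earlier results on exceptional sites for these priors.

Section 2 fixes definitions. Section 3 contains the general bound and the example, and Section 4 treats the borderline bases. Section 5 applies the results to Matérn bases and Pitman–Yor weights, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 A Review

### 2.1 The Spatial Dirichlet Process and Related Priors

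Throughout, $G_0$ is the law of a centered stationary Gaussian field $\theta$ on $\mathbb R^d$ with continuous paths. Its covariance is $\int\cos(\omega^Th)F(d\omega)$, and its variogram is $\gamma(h)=E(\theta(h)-\theta(0))^2$. We consider
$$G=\sum_{j\ge1}p_j\delta_{\theta_j},$$
where the $\theta_j$ are i.i.d. from $G_0$ and independent of the weights $p_j\geq 0$, which sum to one. The SDP with precision $\nu$ has $p_j=q_j\prod_{l<j}(1-q_l)$, with $q_j$ i.i.d. Beta$(1,\nu)$ (Sethuraman, 1994).

For $Y|G\sim G$, put
$$\Gamma(s,h)=E[(Y(s+h)-Y(s))^2|G]=\sum_jp_j(\theta_j(s+h)-\theta_j(s))^2 .$$
The expectation of $\Gamma(s,h)$ is $\gamma(h)$, but its realized value depends on $s$.

### 2.2 Conditional Smoothness at a Site

DEFINITION *The field $Y|G$ is mean square differentiable at $s$ if there is a vector $\nabla_Y(s)$, square integrable under $G$, such that*
$$E[(Y(s+h)-Y(s)-h^T\nabla_Y(s))^2|G]=o(|h|^2)\quad\text{as }h\to0 .$$
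*For $H\in[0,1]$, it is mean square $H$-Hölder at $s$ if $\Gamma(s,h)=O(|h|^{2H})$, and mean square Lipschitz if this holds with $H=1$. Its exponent at $s$ is the supremum of such $H\in[0,1]$.*

The exponent $H_0$ of the base is defined in the same way from $\gamma$. For a unit vector $u$, we write $Y_{u,t}(s)=(Y(s+tu)-Y(s))/t$. The directional derivative $D_uY(s)$ is its limit in $L^2(G)$ as $t\to0$, when that exists. Differentiability implies both the Lipschitz property and the existence of all directional derivatives.

In every statement below, the null set of excluded $G$ does not depend on the site.

## 3 A Lower Bound for Every Stationary Gaussian Base

For $H\in(0,1]$, we measure the failure of the base to be $H$-Hölder by
$$I_H=\limsup_{h\to0}\frac{\log(\gamma(h)/|h|^{2H})}{\sqrt{\log(1/|h|)}} .$$

PROPOSITION 1 *Let $G$ be an SDP with precision $\nu$, and let $H\in(0,1]$. If $I_H>\sqrt{2d/\nu}$, then a.s. there is no site at which $Y|G$ is mean square $H$-Hölder. Moreover, for every base, a.s. the exponent of $Y|G$ equals $H_0$ at all sites.*

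No spectral density or nondeterminism condition is required. Thus, although the SDP makes the variance and the covariance depend on location, it cannot do the same for the exponent. For $H=1$, the first assertion excludes a gradient at every site. Its constant is the best possible.

PROPOSITION 2 *Let $\nu>0$, $H\in(0,1]$ and $0<a<\sqrt{2d/\nu}$. There is a base with $I_H\ge a$ for which the SDP with precision $\nu$ is a.s. mean square $H$-Hölder on a dense set of sites. If $H=1$, it is mean square differentiable on a dense set.*

In particular, $\gamma(h)/|h|^2$ can exceed every power of $\log(1/|h|)$ along a sequence while $Y|G$ still has gradients. The threshold tends to zero as $\nu\to\infty$, in agreement with the concentration of $G$ around $G_0$.

## 4 Gradients at Exceptional Sites

The base in Proposition 2 has large gaps in its spectrum. We now turn to bases without gaps that narrowly fail to be differentiable. Assume that $F$ has a density with
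$$f(\omega)\asymp(1+|\omega|)^{-d-2}\,v(\log_2(2+|\omega|)),\qquad\omega\in\mathbb R^d. \tag{1}$$
Here $v$ is positive and continuous on $[1,\infty)$ and regularly varying with index $\beta-1$, for some $\beta>0$. The symbol $\asymp$ means that the ratio is bounded away from zero and infinity, so $f$ need be neither smooth nor isotropic.

Put $V(n)=nv(n)$ and $n(h)=\lceil\log_2(1/|h|)\rceil$. Karamata's theorem (Bingham et al., 1987) gives
$$\gamma(h)\asymp|h|^2V(n(h))\quad\text{as }h\to0 .$$
Since $V(n)\to\infty$, the base is not mean square differentiable.

The weights are now arbitrary, and some may vanish. Arrange them in decreasing order and define
$$\eta(n)=\frac1n\Big(\sum_{j\le n}\sqrt{p_j}\Big)^2+\sum_{j>n}p_j. \tag{2}$$
Up to constants, this is a squared interpolation functional between $\ell^1$ and $\ell^2$ (Holmstedt, 1970).

Its role can be anticipated informally. Locating a site to accuracy $2^{-n}$ involves of order $n$ binary choices. Over these scales, the difference quotients of each $\theta_j$ behave like a random walk with variance $V(n)$, and reducing that variance by a factor $m_j$ uses about $m_j$ choices. Minimizing $\sum p_j/m_j$ under this budget gives $m_j\propto\sqrt{p_j}$, and atoms beyond roughly the $n$th receive nothing.

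PROPOSITION 3 *Assume (1). There are constants $0<c<C<\infty$, depending on $d$ and the base but not on the weights, such that the following hold a.s.*

*(a) For every compact $D$ and all sufficiently large $n$,*
$$\inf_{s\in D}\ \inf_{|u|=1}\ \max_{n<k\le2n}E\big[(Y_{u,2^{-k}}(s)-Y_{u,2^{-n}}(s))^2\,\big|\,G\big]\ge c\,V(n)\eta(n).$$

*(b) Let*
$$L(s)=\limsup_{h\to0}\frac{\Gamma(s,h)}{\gamma(h)\,\eta(n(h))}.$$
*Then $L(s)\ge c$ at every site, and $L(s)\le C$ on a dense set. The set $\{L<\infty\}$ has Hausdorff dimension $d$ in every open ball.*

So $\eta(n(h))$ is the exact order of the largest factor by which $\Gamma$ can stay below the base variogram at a site. This yields a criterion for gradients.

PROPOSITION 4 *Assume (1). Almost surely:*

*(a) $Y|G$ is mean square differentiable at some site if and only if $V(n)\eta(n)\to0$. If this condition fails, $D_uY(s)$ exists for no $s$ and no $u$.*

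*(b) $Y|G$ is mean square Lipschitz at some site if and only if $V(n)\eta(n)$ is bounded.*

*In each case, the set of such sites is either empty or a Lebesgue null set of Hausdorff dimension $d$ in every open ball.*

## 5 Examples

For Dirichlet weights, $\sum\sqrt{p_j}<\infty$ a.s. For Pitman–Yor weights with discount $\alpha\in(0,1)$, the ranked weights satisfy $p_j\asymp j^{-1/\alpha}$ a.s. (Pitman and Yor, 1997; Pitman, 2006, Section 3.3). Take $v(x)=x^{\beta-1}$ in (1), so that $\gamma(h)\asymp|h|^2\log^\beta(1/|h|)$. Proposition 4 then gives the following.

| Weights | Order of $\eta(n)$ | A gradient exists somewhere iff | A Lipschitz site exists iff |
|---|---|---|---|
| Dirichlet, or $\alpha<1/2$ | $1/n$ | $\beta<1$ | $\beta\le1$ |
| $\alpha=1/2$ | $(\log n)^2/n$ | $\beta<1$ | $\beta<1$ |
| $\alpha>1/2$ | $n^{-(1-\alpha)/\alpha}$ | $\beta<(1-\alpha)/\alpha$ | $\beta\le(1-\alpha)/\alpha$ |

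Suppose that $\alpha>1/2$ and $(1-\alpha)/\alpha\le\beta<1$. Finitely supported weights have $\eta(n)\asymp1/n$, so every finite collection of atoms has a full-dimensional set of common points of differentiability. Yet $Y|G$ has no directional derivative anywhere. No truncation of the stick-breaking series reproduces this behavior.

Next consider an SDP with a Matérn base of smoothness $\kappa$. For $\kappa>1$ the paths are continuously differentiable, and $Y|G$ is mean square differentiable everywhere, as in Proposition 5 of Guindani and Gelfand (2006). For $\kappa<1$ we have $I_1=\infty$, so Proposition 1 applies. For $\kappa=1$, condition (1) holds with $v\equiv1$, and the table applies with $\beta=1$. Hence their restriction to $\kappa>1$ is needed even for a gradient at a single site chosen after seeing $G$.

At $\kappa=1$ we can say more. For any weights, $n\eta(n)\to(\sum\sqrt{p_j})^2\in[1,\infty]$. Proposition 3 therefore gives
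$$\inf_s\ \limsup_{h\to0}\frac{\Gamma(s,h)}{|h|^2}\ \asymp\ \Big(\sum_j\sqrt{p_j}\Big)^2\quad\text{a.s.},$$
with constants free of the weights. Thus Lipschitz sites exist precisely when $\sum\sqrt{p_j}<\infty$.

## 6 Summary and Extensions

An SDP with a stationary Gaussian base can improve on the smoothness of that base, but never by a power of the lag. We have found the critical constant over all such bases, and the exact order of the improvement under (1). The gradients in Proposition 4 occur on a random null set, so they do not justify gradient inference at prespecified sites when the base is not differentiable.

We have not decided the case $I_H=\sqrt{2d/\nu}$, nor identified the constants in Proposition 3. Priors whose weights vary with location would require different arguments.

## Appendix

We condition on the weights throughout. For a sequence $\mathbf x=(x_j)$ of numbers, vectors or matrices, let $\|\mathbf x\|^2=\sum p_j|x_j|^2$. An added subscript $j$ denotes independent copies of a field, one for each atom, and boldface denotes the sequence of copies. Thus $\Gamma(s,h)=\|\boldsymbol\theta(s+h)-\boldsymbol\theta(s)\|^2$, and mean square differentiability is Fréchet differentiability of $\boldsymbol\theta$ in this norm. Let $\Omega_0=\{|\omega|\le1\}$ and $\Omega_k=\{2^{k-1}<|\omega|\le2^k\}$ for $k\ge1$. Fix a smooth radial probability density $\chi$ supported in $\{|x|\le1/2\}$.

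We use the following standard facts. Let $Z,Z'$ be independent centered Gaussian elements of a separable Banach space. Let $\mathcal H$ be the Cameron–Martin space of $Z$, with unit ball $\mathcal H_1$, and let $\mathcal A,\mathcal A'$ be closed, convex and symmetric.

* Anderson's inequality: $P(Z\in\mathcal A)\ge P(Z+Z'\in\mathcal A)$.
* The correlation inequality (Royen, 2014): $P(Z\in\mathcal A\cap\mathcal A')\ge P(Z\in\mathcal A)P(Z\in\mathcal A')$.
* The shift inequality: $P(Z+\zeta\in\mathcal A)\ge e^{-|\zeta|_{\mathcal H}^2/2}P(Z\in\mathcal A)$ for $\zeta\in\mathcal H$.
* Borell's inequality: $P(Z\in\mathcal A+t\mathcal H_1)\ge\Phi(\Phi^{-1}(P(Z\in\mathcal A))+t)$.

For the last two, see van der Vaart and van Zanten (2008). We also use that the norm of $Z$ has a Gaussian tail, with constants determined by its second moment. Hence the maximum of $N\geq 2$ such norms with bounded second moments has second moment $O(\log N)$. Finally, in a Hilbert space, $Ee^{-\lambda|Z|^2}=\det(I+2\lambda\mathcal K)^{-1/2}$, where $\mathcal K$ is the covariance operator.

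**Proof of Proposition 1:** The variables $-\log(1-q_j)$ are i.i.d. with mean $1/\nu$, and $E|\log q_j|<\infty$. So $\log p_j=-(1+o(1))j/\nu$ a.s. in stick-breaking order. Summing $\log(1+p_j/x)$ over $j$ gives
$$\Pi(x):=\prod_j(1+p_j/x)^{-1}=\exp\{-(\nu/2+o(1))\log^2(1/x)\}\quad\text{as }x\to0. \tag{3}$$

Let $F_k=F(\Omega_k)$, and let $Q$ be a coordinate cube of side $M2^{-k}$ with normalized Lebesgue measure. Let $\mathcal K$ be the covariance operator in $L^2(Q)$ of $\theta$ minus its average over $Q$. Then $\mathcal K=\int\mathcal K_\omega F(d\omega)$, where $\mathcal K_\omega$ is the sum of the rank one operators generated by the centered functions $\cos(\omega^Tx)$ and $\sin(\omega^Tx)$.

For $\omega\in\Omega_k$, $k\geq1$, the averages of $e^{i\omega^Tx}$ and $e^{2i\omega^Tx}$ over $Q$ have modulus at most $4\sqrt d/M$. We can therefore fix $M=M(d)$ so that both nonzero eigenvalues of $\mathcal K_\omega$ lie in $[0.45,0.55]$. The operator $\mathcal K'=\int_{\Omega_k}\mathcal K_\omega F(d\omega)\preceq\mathcal K$ then has trace at least $0.9F_k$ and norm at most $0.55F_k$. The second elementary symmetric function of its eigenvalues is at least
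$$\tfrac12\operatorname{tr}\mathcal K'\,(\operatorname{tr}\mathcal K'-|\mathcal K'|_{\rm op})\ge F_k^2/9 .$$
Consequently $\det(I+t\mathcal K)\ge(1+tF_k/3)^2$ for $t\ge0$.

Let $\Xi_Q$ be the average over $Q$ of $\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|^2$, where $\bar{\boldsymbol\theta}$ is the average of $\boldsymbol\theta$ over $Q$. If $F_k>0$, the exponential Markov inequality with $\lambda=3/(2xF_k)$ gives
$$P(\Xi_Q\le xF_k)\le e^{3/2}\Pi(x).$$

Choose $\sqrt{2d/\nu}<a<I_H$ and put $x_k=\exp(-a\sqrt{k\log2})$. By (3), $\Pi(x_k)=2^{-(\nu a^2/2+o(1))k}$. A compact set $D$ is covered by $O(2^{kd})$ cubes. Also, for every $s\in Q$, $\Xi_Q$ is at most the average over $Q$ of $\|\boldsymbol\theta-\boldsymbol\theta(s)\|^2$. By the Borel–Cantelli lemma, a.s. for all large $k$,
$$\inf_{s\in D}\ \sup_{|h|\le M\sqrt d\,2^{-k}}\Gamma(s,h)\ge x_kF_k .$$
Exhaust $\mathbb R^d$ by countably many $D$. If some site were $H$-Hölder, we would have $F_k=O(2^{-2Hk}/x_k)$, and hence
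$$\gamma(h)\le C\sum_{k\ge0}F_k\min(1,4^k|h|^2)=O\Big(|h|^{2H}\log(1/|h|)\,e^{a\sqrt{\log(1/|h|)}}\Big).$$
This contradicts $I_H>a$.

For the last assertion, $I_H=\infty$ whenever $H_0<H\le1$, so no site has exponent above $H_0$. Conversely, $E\Gamma(s,h)^m\le C_m\gamma(h)^m$ for every $m\geq1$, by Minkowski's inequality. Kolmogorov's criterion then makes $\boldsymbol\theta$ locally Hölder of every order below $H_0$. ∎

**Proof of Proposition 2:** Let $A_1,A_2,\dots$ be independent complex fields. Their real and imaginary parts are independent centered stationary Gaussian fields with unit variance and covariance $K_0\propto\chi*\chi$. Thus $K_0\ge0$, and $K_0(h)=0$ for $|h|\ge1$. Set
$$y_k=k!,\quad\lambda_k=e^{y_k},\quad\ell_k=\lambda_k^{-1}e^{y_k^{3/4}},\quad x_k=e^{-a\sqrt{y_k}},\quad w_k=k^{-2}\lambda_k^{-H}x_k^{-1/2},$$
and, with $s_1$ the first coordinate of $s$, define
$$\theta(s)=\sum_kw_k\operatorname{Re}\{A_k(s/\ell_k)e^{i\lambda_ks_1}\}.$$
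This Gaussian field is stationary, with covariance $\sum w_k^2K_0(h/\ell_k)\cos(\lambda_kh_1)$. At $h=(\pi/\lambda_k,0,\dots,0)$ we have $\gamma(h)\ge2w_k^2$, so $I_H\ge a$.

For compact $D$, the supremum over $s\in D$ of $|A_k(s/\ell_k)|+|(\nabla A_k)(s/\ell_k)|$ has second moment $O(y_k)$. By Markov's inequality and Borel–Cantelli, a.s. for large $k$,
$$\sup_{s\in D}\big(\|\mathbf A_k(s/\ell_k)\|+\|(\nabla\mathbf A_k)(s/\ell_k)\|\big)\le y_k. \tag{4}$$
The same holds for a single copy. Since $\sum w_ky_k<\infty$, the base has continuous paths.

We need a lower bound on $P(\|\mathbf A_k(0)\|^2\le x)$. Let $J=\lceil2\nu\log(1/x)\rceil$. For small $x$ we have $\sum_{j>J}p_j\le x/8$, so the indices $j>J$ contribute at most $x/2$ with probability at least $1/2$. Each $|A_{kj}(0)|^2$ is exponential with mean 2, whence
$$P\big(p_j|A_{kj}(0)|^2\le x/(2J)\big)\ge(8J)^{-1}(1+p_j/x)^{-1}.$$
By independence and (3),
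$$P(\|\mathbf A_k(0)\|^2\le x_k)\ge\tfrac12(8J)^{-J}\Pi(x_k)=\lambda_k^{-\nu a^2/2-o(1)},$$
where $J$ corresponds to $x=x_k$.

Fix a ball and a large $k_0$, and take a closed cube $Q_{k_0}$ of side $\lambda_{k_0}^{-2}$ in the ball. Suppose that $Q_{k-1}$, of side $\lambda_{k-1}^{-2}$, has been chosen using only $\mathbf A_1,\dots,\mathbf A_{k-1}$. Its middle half contains $\lambda_k^{d-o(1)}$ grid points $t$ of spacing $\ell_k$, at which the values $\mathbf A_k(t/\ell_k)$ are independent. Because $\nu a^2/2<d$, one of these points satisfies $\|\mathbf A_k(t/\ell_k)\|^2\le x_k$, except with a probability that is summable in $k$. Let $Q_k\subset Q_{k-1}$ be the closed cube of side $\lambda_k^{-2}$ centered at the first such point. The construction continues forever with probability tending to one as $k_0\to\infty$.

At $s\in\bigcap Q_k$, (4) gives $\|\mathbf A_k(s/\ell_k)\|\le2\sqrt{x_k}$ for large $k$. For $|h|\le1$ and large $k$, the increment of the $k$th term of $\boldsymbol\theta$ from $s$ to $s+h$ therefore has norm at most
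$$w_k\big\{4\sqrt{x_k}(\lambda_k|h|)^H+2y_k(|h|/\ell_k)^H\big\}\le5k^{-2}|h|^H .$$
Each term is continuously differentiable in the norm $\|\cdot\|$, and these constants are summable. So $\boldsymbol\theta$ is $H$-Hölder at $s$, and it is differentiable there when $H=1$. Applying this to a countable base of balls gives density. ∎

For the remaining proofs we assume (1) and take the weights to be decreasing. Constants $c,C,C_1,\dots$ do not depend on the weights, or on the parameters $\delta$ and $i_0$ introduced below. Almost sure $O(\cdot)$ bounds may have random constants. Write
$$S_n=\sum_{j\le n}\sqrt{p_j},\qquad b(n)=V(n)\eta(n).$$

LEMMA 1 *We have $\eta(n)\ge1/n$, and $\eta(n)/4\le\eta(n')\le4\eta(n)$ for $n\le n'\le2n$. If $0<\delta\le1/2$ and $J=\lfloor\delta n\rfloor$, then*
$$p_{J+1}\le\frac{\eta(n)}{\delta^2n},\qquad\sum_{j>J}p_j\le\frac{\eta(n)}{\delta}.$$

*Proof.* The first claim follows from $S_n^2\ge\sum_{j\le n}p_j$. The second follows from $S_n\le S_{n'}\le2S_n$ and $\sum_{n<j\le n'}p_j\le np_n\le S_n^2/n$. For the others, use $\sqrt{p_{J+1}}\le S_n/(\delta n)$ and $\sum_{J<j\le n}p_j\le\sqrt{p_{J+1}}\,S_n$. ∎

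In particular, $b(n')\asymp b(n)$ for $n\le n'\le2n$. Also $b(n)\ge v(n)$, so quantities that are exponentially small in $n$ are negligible compared with $\sqrt{b(n)}$.

*A decomposition of the base.* Let $W_1,W_2,\dots$ be independent white noises, and put
$$\chi_k(x)=2^{kd}\chi(2^kx),\qquad\sigma_k^2=c_0v(k)2^{-k(d+2)},\qquad U_k=\sigma_k\,\chi_k*W_k .$$
The field $U_k$ is isotropic, and its covariance vanishes at distances of at least $2^{-k}$. Its spectral density is $f_k(\omega)=(2\pi)^{-d}\sigma_k^2\hat\chi(2^{-k}\omega)^2$. The rapid decay of $\hat\chi$ and Potter's bounds for $v$ give $\sum_kf_k\le Cc_0f$. Fix $c_0>0$ so that $\sum_kf_k\le f$.

Let $R_0,R_1,\dots$ be further independent stationary Gaussian fields, with spectral densities $(f-\sum_lf_l)1_{\Omega_k}$. Since $\hat\chi\ge\cos(1/2)$ on the unit ball, the density of $R_k$ is at most $Cf_k$ for $k\ge1$. Put $X_k=U_k+R_k$, with $U_0=0$ and $v(0)=1$. We may take $\theta=\sum_{k\ge0}X_k$.

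The rescaled fields $\tilde X_k(x)=2^kv(k)^{-1/2}X_k(2^{-k}x)$ have spectral moments of each order bounded uniformly in $k$. By Sobolev embedding, their $C^2$ norms on unit cubes have uniformly Gaussian tails. We draw two consequences.

First, a union bound over unit cubes shows that
$$N_k=\sup_x\frac{|\tilde X_k(x)|+|\nabla^2\tilde X_k(x)|}{(1+|x|)^{1/2}}\quad\text{satisfies}\quad P(N_k>t)\le Ce^{-ct^2}. \tag{5}$$

Second, a.s. for every compact $D$,
$$\sup_D\big(\|\mathbf X_k\|+2^{-k}\|\nabla\mathbf X_k\|+4^{-k}\|\nabla^2\mathbf X_k\|\big)=O(2^{-0.9k}), \tag{6}$$
because the left side has second moment $O(4^{-k}kv(k))$. By (6), $\boldsymbol\theta$ is locally Hölder of order $1/2$.

LEMMA 2 *Let $B=\sum_{n<k\le2n}X_k$ and $\Lambda=\sup_{h\ne0}|B(h)-B(0)|/|h|$. Then $E\Lambda^4\le CV(n)^2$, and*
$$P\big(\Lambda\le C_1\sqrt{V(n)/m}\big)\ge e^{-Cm}\quad\text{for }1\le m\le n .$$

*Proof.* Suppose that $2^{-l-1}<|h|\le2^{-l}$, with $l\in\mathbb Z$. For $k\le l$, Taylor's formula gives
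$$|X_k(h)-X_k(0)-h^T\nabla X_k(0)|\le C\sqrt{v(k)}\,N_k\,2^k|h|^2 .$$
For $k>l$, the definition of $N_k$ gives
$$|X_k(h)-X_k(0)|\le C\sqrt{v(k)}\,N_k\,|h|\,(2^k|h|)^{-1/2}.$$
Summing two geometric series, we obtain
$$\Lambda\le\max_{n<l\le2n}\Big|\sum_{n<k\le l}\nabla X_k(0)\Big|+C\sqrt{v(n)}\max_{n<k\le2n}N_k .$$
Each coordinate of the partial sums has the law of a Brownian motion observed at times in $[0,CV(n)]$. The moment bound follows from Doob's inequality and (5).

Brownian motion stays in $[-r,r]$ up to time $T$ with probability at least $\frac12e^{-\pi^2T/(8r^2)}$. So each coordinate stays within $\sqrt{V(n)/m}$ of zero with probability at least $e^{-Cm}$. By (5) and independence, for $C$ large enough,
$$P\big(\max_kN_k\le C\sqrt{n/m}\big)\ge\big(1-m/(2n)\big)^n\ge e^{-m}.$$
These $d+1$ events are convex and symmetric, and the correlation inequality combines them. ∎

**Proof of Proposition 3(a):** Fix $s$ and $u$. By stationarity we may take $s=0$. Put $\Delta_k=2^k(\theta(2^{-k}u)-\theta(0))$. We first show that
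$$\operatorname{Cov}\big((\Delta_{k+1}-\Delta_k)_{n\le k<2n}\big)\succeq c\,v(n)I. \tag{7}$$
Let $g_l(y)=u^Ty\,1\{|y|\le\frac342^{-l}\}$ and $Z_l=\int g_l\,dW_{l+3}/|g_l|_{L^2}$. The $Z_l$ are independent standard normal variables, and
$$\operatorname{Cov}(\theta(x),Z_l)=\frac{\sigma_{l+3}}{|g_l|_{L^2}}\,(\chi_{l+3}*g_l)(x).$$
The convolution equals $u^Tx$ for $|x|\le2^{-l-1}$ and vanishes for $|x|\ge2^{-l}$. Hence $\operatorname{Cov}(\Delta_{k+1}-\Delta_k,Z_l)$ is zero for $k\ne l$. For $k=l$ it equals $\sigma_{l+3}/|g_l|_{L^2}\asymp\sqrt{v(l)}$. Projecting onto the $Z_l$ proves (7).

The $n\times n$ matrix $(\min(k,l))$ has eigenvalues
$$\Big(4\sin^2\frac{(2m-1)\pi}{4n+2}\Big)^{-1}\ge\frac{n^2}{\pi^2m^2},\qquad m=1,\dots,n .$$
By (7), the $m$th largest eigenvalue of the covariance of $n^{-1/2}(\Delta_k-\Delta_n)_{n<k\le2n}$ is therefore at least $c_1V(n)/m^2$. Let
$$\Xi=\frac1n\sum_{n<k\le2n}\|\boldsymbol\Delta_k-\boldsymbol\Delta_n\|^2,\qquad x_j=\sqrt{np_j/\eta(n)} .$$
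For $t>0$, the exponential Markov inequality with $\lambda=tn/(2c_1b(n))$ gives
$$P\big(\Xi\le2c_1b(n)/t\big)\le e^n\prod_j\prod_{m\le n}(1+tx_j^2/m^2)^{-1/2}. \tag{8}$$

Now $x_j\le n$, and (2) says that
$$\frac1n\Big(\sum_{j\le n}x_j\Big)^2+\sum_{j>n}x_j^2=n .$$
We claim that $\sum_j\min(x_j,x_j^2)\ge0.4n$. This is clear if $x_n\ge1$, and also if $x_n<1$ and $\sum_{j>n}x_j^2\ge n/2$. In the remaining case $\sum_{j\le n}x_j\ge n/\sqrt2$, and the claim follows from $\min(x,x^2)\ge x-1/4$. Consequently
$$\sum_j\sum_{m\le n}\min(1,x_j^2/m^2)\ge\frac12\sum_j\min(x_j,x_j^2)\ge\frac n5 .$$
Since $\log(1+ty)\ge\min(1,y)\log(1+t)$, the right side of (8) is at most $e^n(1+t)^{-n/10}$. Fix $t=t(d)$ so that this is at most $2^{-13dn}$.

Apply the bound on a $2^{-6n}$-net of the pairs $(s,u)$, which has $O(2^{12dn})$ points. By Borel–Cantelli, for large $n$ we have $\Xi>2c_1b(n)/t$ throughout the net. Since $\boldsymbol\theta$ is locally $1/2$-Hölder, moving to the nearest net point changes each $\boldsymbol\Delta_k$, $k\le2n$, by $O(2^{-n})=o(\sqrt{b(n)})$ in norm. This proves (a). ∎

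**Proof of Proposition 3(b):** By (a) and the triangle inequality, for each $s$, each $u$ and all large $n$, some $k\in[n,2n]$ satisfies $4^k\Gamma(s,2^{-k}u)\ge cb(n)/4$. With Lemma 1, this gives the lower bound on $L(s)$.

For the upper bound we construct a random measure carried by good sites. We use the positive martingale method of Kahane (1987). Second moment arguments for scalar slow points appear in Khoshnevisan and Lee (2026), and the joint use of the shift and Borell inequalities is familiar from the theory of Gaussian priors (van der Vaart and van Zanten, 2008).

*Step 1: blocks and tolerances.* Fix $\delta\in(0,1/2]$ and an integer $i_0\geq1$ with $\delta2^{i_0}\ge1$. Put
$$n_i=2^i,\qquad V_i=V(n_i),\qquad b_i=b(n_i),\qquad\rho_i=2^{-n_i/2}.$$
For $i\ge1$, let $B_i=\sum_{n_i<k\le2n_i}X_k$, and write $B_i=\bar U_i+\bar R_i$ for the corresponding sums of the $U_k$ and the $R_k$. Let $B_0=X_0+X_1+X_2$. For the $j$th copy, define
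$$T_{ij}(s)=\sum_{l\le i}\nabla B_{lj}(s),\qquad\Lambda_{ij}(s)=\sup_{0<|h|\le\rho_i}\frac{|B_{ij}(s+h)-B_{ij}(s)|}{|h|}.$$
By Karamata's theorem and Lemma 2, both have fourth moments at most $CV_i^2$.

In block $i$ we shall constrain only the first $J_i$ atoms, where $J_i=\lfloor\delta n_i\rfloor$ for $i\ge i_0$ and $J_i=0$ for $i<i_0$. For $j\le J_i$, put
$$m_{ij}=1+\delta n_i\sqrt{p_j}/S_{n_i}\in[1,n_i],\qquad r_{ij}=C_1\sqrt{V_i/m_{ij}} .$$
Then
$$\sum_{j\le J_i}m_{ij}\le2\delta n_i,\qquad\sum_{j\le J_i}p_jr_{ij}^2\le Cb_i/\delta. \tag{9}$$

Consider the space of $J_i$-tuples $(\varphi_j)$ of $C^1$ functions on $\{|h|\le\rho_i\}$. Let $\mathcal A_i$ consist of those with $|\varphi_j(h)-\varphi_j(0)|\le r_{ij}|h|$ for all $j$ and $h$. By Lemma 2 and (9),
$$P\big((B_{ij}(s+\cdot))_{j\le J_i}\in\mathcal A_i\big)\ge e^{-C_2\delta n_i}. \tag{10}$$
By Anderson's inequality, (10) also holds with $\bar U_{ij}$ or $\bar R_{ij}$ in place of $B_{ij}$. Let $\mathcal H^i$ be the Cameron–Martin space of $(\bar U_{ij})_{j\le J_i}$ in this space of tuples, with unit ball $\mathcal H^i_1$.

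*Step 2: the unconstrained part.* Let $\mathcal F_i$ be generated by all the $B_{0j}$ and $\bar R_{lj}$, by the $\bar U_{lj}$ with $j>J_l$, and by the $\bar U_{lj}$ with $l\le i$. For $i\ge i_0$, let $E_i(s)$ be the event that
$$\sum_{j>J_i}p_j\big(|T_{ij}(s)|^2+\Lambda_{ij}(s)^2\big)\le Cb_i/\delta, \tag{11}$$
$$\sum_{J_{i-1}<j\le J_i}|T_{i-1,j}(s)|^2\le C\delta n_iV_i, \tag{12}$$
$$(\bar R_{ij}(s+\cdot))_{j\le J_i}\in\mathcal A_i+C\sqrt{\delta n_i}\,\mathcal H^i_1. \tag{13}$$
Since $J_i$ is nondecreasing, all these events belong to $\mathcal F_{i_0-1}$.

For $C$ large enough, each condition fails with probability at most $C/(\delta n_i)$. Indeed, by Lemma 1 the sum in (11) has mean at most a constant times $b_i/\delta$, and variance at most a constant times $b_i^2/(\delta^3n_i)$. The sum in (12) has mean and variance at most constants times $\delta n_iV_i$ and $\delta n_iV_i^2$. Chebyshev's inequality handles both.

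For (13), apply Borell's inequality to $(\bar R_{ij})_{j\le J_i}$, using (10) and $\Phi^{-1}(e^{-x})\ge-\sqrt{2x}$. With $t=\sqrt{2C_2\delta n_i}+\sqrt{2\delta n_i}$, the failure probability is at most $e^{-\delta n_i}$. The Cameron–Martin unit ball of $(\bar R_{ij})$ lies in a constant multiple of $\mathcal H^i_1$, because the spectral density of $\bar R_i$ is at most a constant times that of $\bar U_i$.

Thus $E(s)=\bigcap_{i\ge i_0}E_i(s)$ satisfies
$$P(E(s))\ge1-C/(\delta n_{i_0}). \tag{14}$$

*Step 3: the constrained part.* Let $A_i(s)\in\mathcal F_i$ be the event that, for every $j\le J_i$,
$$|T_{ij}(s)|\le2r_{ij},\qquad\Lambda_{ij}(s)\le2r_{ij}+|T_{i-1,j}(s)|. \tag{15}$$
Put $\pi_i(s)=P(A_i(s)|\mathcal F_{i-1})$. We claim that, for $i\ge i_0$,
$$\pi_i(s)\ge e^{-C_3\delta n_i}\quad\text{on }E_i(s)\cap A_{i-1}(s). \tag{16}$$

By isotropy, $\operatorname{Cov}(\nabla\bar U_i(0))=\tau I$, and $\tau\ge cV_i$. For $z\in\mathbb R^d$, define
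$$\psi_z(h)=\tau^{-1}\operatorname{Cov}\big(\bar U_i(h),z^T\nabla\bar U_i(0)\big).$$
Then $\nabla\psi_z(0)=z$, and the squared Cameron–Martin norm of $\psi_z$ is $|z|^2/\tau$. Moreover $|\psi_z(h)-\psi_z(0)|\le|z||h|$, by the Cauchy–Schwarz inequality.

Condition on $\mathcal F_{i-1}$ and let $\psi=(\psi_{T_{i-1,j}(s)})_{j\le J_i}$. On $A_{i-1}(s)$ we have $|T_{i-1,j}(s)|^2\le CV_i$ for $j\le J_{i-1}$. Together with (12), this gives $|\psi|_{\mathcal H^i}^2\le C\delta n_i$. By (13), we can write $(\bar R_{ij}(s+\cdot))_{j\le J_i}=\varphi+\zeta$, with $\varphi\in\mathcal A_i$ and $|\zeta|_{\mathcal H^i}^2\le C\delta n_i$.

The tuple $(\bar U_{ij})_{j\le J_i}$ is independent of $\mathcal F_{i-1}$. By the shift inequality and (10), the event
$$(\bar U_{ij}(s+\cdot))_{j\le J_i}+\zeta+\psi\in\mathcal A_i$$
has conditional probability at least $e^{-C_3\delta n_i}$. On this event, $(B_{ij}(s+\cdot))_{j\le J_i}+\psi\in2\mathcal A_i$. Taking gradients at zero gives the first inequality in (15), and subtracting $\psi$ gives the second. This proves (16).

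*Step 4: a random measure.* Define
$$M_N(s)=1_{E(s)}\prod_{i=i_0}^N\frac{1_{A_i(s)}}{\pi_i(s)},$$
with value zero as soon as an indicator vanishes. By (16), this is a martingale in $N$, with mean $P(E(s))$.

If $|s-t|\ge3\rho_i$, the restrictions of $\bar U_{ij}$ to the balls of radius $\rho_i$ about $s$ and $t$ are independent. So $A_i(s)$ and $A_i(t)$ are conditionally independent given $\mathcal F_{i-1}$, and block $i$ leaves $E[M_N(s)M_N(t)]$ unchanged. For the earlier blocks, bound the factors at $t$ by (16). These blocks have $n_i<2\log_2(3/|s-t|)$, so their $n_i$ sum to at most $4\log_2(3/|s-t|)$. Therefore
$$E[M_N(s)M_N(t)]\le1+(3/|s-t|)^{6C_3\delta}\,1\{|s-t|<3\rho_{i_0}\}. \tag{17}$$

Take $\delta$ with $6C_3\delta<d$, and fix a closed cube $Q$. By (17), the integrals of continuous functions against $M_N(s)\,ds$ on $Q$ are $L^2$-bounded martingales. Hence these measures converge weakly, a.s., to a measure $\mu$. By (14) and (17),
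$$P(\mu\ne0)\ge\frac{(E\mu(Q))^2}{E[\mu(Q)^2]}\longrightarrow1\quad\text{as }i_0\to\infty .$$
By (17) and Fatou's lemma, $\mu$ has finite Riesz energy of every order below $d-6C_3\delta$.

For each $i$, conditions (11) and (15) define a closed set of sites, since $T_{ij}$ is continuous and $\Lambda_{ij}$ is lower semicontinuous. This set carries $M_N(s)\,ds$ for all $N\ge i$, so it carries $\mu$. By the energy criterion, with probability tending to one as $i_0\to\infty$, the sites of $Q$ satisfying (11) and (15) for all $i\ge i_0$ form a set of dimension at least $d-6C_3\delta$.

*Step 5: smoothness at these sites.* At such a site, (9), (11), (15) and Lemma 1 give
$$\|\mathbf T_i(s)\|^2+\|\boldsymbol\Lambda_i(s)\|^2\le Cb_i/\delta\quad\text{for }i>i_0 .$$
Let $2^{-2n_i}<|h|\le2^{-n_i}$, with $i$ large, and split the increment of $\boldsymbol\theta$ into three parts.

* The blocks $l\le i-2$ contain only scales $k\le n_i/2$. By Taylor's formula and (6), their increment differs from $h^T\mathbf T_{i-2}(s)$ by $O(|h|2^{-0.45n_i})$ in norm.
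* The blocks $l\in\{i-1,i,i+1\}$ have $|h|\le\rho_l$, so each contributes at most $|h|\,\|\boldsymbol\Lambda_l(s)\|$.
* The blocks $l\ge i+2$ contain only scales $k>4n_i$. By (6), they contribute $O(2^{-3.6n_i})=O(|h|2^{-1.6n_i})$.

Both error terms are $o(|h|\sqrt{b_i})$, and $n_i\le n(h)\le2n_i$. Hence $L(s)\le C/\delta$, with $C$ independent of $i_0$.

Letting $i_0\to\infty$, we conclude that a.s. the set $\{s\in Q:L(s)\le C/\delta\}$ has dimension at least $d-6C_3\delta$. Apply this to all rational cubes. One fixed $\delta$ gives the dense set in (b), and a sequence $\delta\to0$ gives dimension $d$. ∎

**Proof of Proposition 4:** At a site with $L(s)<\infty$, we have $\Gamma(s,h)=O(|h|^2b(n(h)))$. If $b(n)\to0$, the field is mean square differentiable there, with gradient zero. If $b$ is bounded, it is mean square Lipschitz there. Proposition 3(b) supplies a set of such sites of dimension $d$ in every ball.

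Conversely, if $D_uY(s)$ exists for some $s$ and $u$, the sequence $Y_{u,2^{-k}}(s)$ is Cauchy in $L^2(G)$, and Proposition 3(a) forces $b(n)\to0$. If some site is Lipschitz, the same sequence is bounded, and Proposition 3(a) forces $b$ to be bounded.

Finally, at a fixed site, $\Gamma(s,h)/|h|^2$ is at least $p_1$ times the square of a centered normal variable with variance $\gamma(h)/|h|^2\to\infty$. So a fixed site is a.s. not Lipschitz. By Fubini's theorem, the Lipschitz sites a.s. form a Lebesgue null set. ∎

## References

S. Abbott, J. M. Anderson, and L. D. Pitt, "Slow points for functions in the Zygmund class $\Lambda_d^*$," *Real Analysis Exchange* vol. 32 pp. 145–170, 2006.

S. Banerjee, and A. E. Gelfand, "On smoothness properties of spatial processes," *Journal of Multivariate Analysis* vol. 84 pp. 85–100, 2003.

S. Banerjee, A. E. Gelfand, and C. F. Sirmans, "Directional rates of change under spatial process models," *Journal of the American Statistical Association* vol. 98 pp. 946–954, 2003.

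S. M. Berman, "Gaussian processes with stationary increments: local times and sample function properties," *Annals of Mathematical Statistics* vol. 41 pp. 1260–1272, 1970.

N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press: Cambridge, 1987.

N. Da Costa, M. Pförtner, L. Da Costa, and P. Hennig, "Sample path regularity of Gaussian processes from the covariance kernel," arXiv:2312.14886, 2023.

J. J. Donaire, J. G. Llorente, and A. Nicolau, "Boundary values of harmonic gradients and differentiability of Zygmund and Weierstrass functions," *Revista Matemática Iberoamericana* vol. 30 pp. 1037–1071, 2014.

C. Esser, S. Jaffard, and B. Vedel, "Gaussian processes with random pointwise regularity," arXiv:2611.16465, 2026.

C. Esser, and L. Loosveldt, "Slow, ordinary and rapid points for Gaussian wavelets series and application to fractional Brownian motions," *ALEA* vol. 19 pp. 1471–1495, 2022.

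A. E. Gelfand, A. Kottas, and S. N. MacEachern, "Bayesian nonparametric spatial modeling with Dirichlet process mixing," *Journal of the American Statistical Association* vol. 100 pp. 1021–1035, 2005.

M. Guindani, and A. E. Gelfand, "Smoothness properties and gradient analysis under spatial Dirichlet process models," *Methodology and Computing in Applied Probability* vol. 8 pp. 159–189, 2006.

T. Holmstedt, "Interpolation of quasi-normed spaces," *Mathematica Scandinavica* vol. 26 pp. 177–199, 1970.

A. Iturriaga, C. A. Sing Long, and A. Jara, "On dependent Dirichlet processes for general Polish spaces," arXiv:2205.05635, 2022.

J.-P. Kahane, *Some Random Series of Functions*, 2nd edition, Cambridge University Press: Cambridge, 1985.

J.-P. Kahane, "Positive martingales and random measures," *Chinese Annals of Mathematics, Series B* vol. 8 pp. 1–12, 1987.

D. Khoshnevisan, and C. Y. Lee, "On the slow points of fractional Brownian motion," arXiv:2603.07483, 2026.

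J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Mathematics 1875, Springer: Berlin, 2006.

J. Pitman, and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Annals of Probability* vol. 25 pp. 855–900, 1997.

T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East Journal of Theoretical Statistics* vol. 48 pp. 139–145, 2014.

J. Sethuraman, "A constructive definition of Dirichlet priors," *Statistica Sinica* vol. 4 pp. 639–650, 1994.

A. W. van der Vaart, and J. H. van Zanten, "Reproducing kernel Hilbert spaces of Gaussian priors," *IMS Collections* vol. 3 pp. 200–222, 2008.
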